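\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sH}{\mathsf H}
\begin{document}
\title{Worst Case and Typical Eigenfunction Errors on Rectangular Domains\\
by Weak Galerkin Finite Element Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The estimates of Feng, Guan, Xie and Zhou for weak Galerkin (WG) eigenfunctions contain the
reciprocal of an eigenvalue gap. We determine how far this factor can be reduced for the lowest order
elements and the Dirichlet Laplacian on rectangles. The error is the relative distance from the
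projected eigenfunction to the best matching WG eigenfunction. Consider a simple eigenvalue $\lambda$
with gap $g$ whose wave vector has comparable components. If $\lambda h^2$ is small, its worst error
over shape-regular meshes has the exact order $\min\{1,\lambda^2h^2/g\}$. For the $k$-th eigenvalue and
a gap of average size, this is $\min\{1,k^2h^2\}$. The typical error is much smaller. If an arbitrary
shape-regular mesh of the square is stretched to a rectangle with random sides, most of the first $k$
eigenfunctions have error $O(k^{3/2}h^2|\log h|^5)$. An explicit mesh shows that the exponent $3/2$
cannot be lowered. With $N\asymp h^{-2}$ unknowns, the critical index is therefore $N^{1/2}$ for a
prescribed eigenfunction with an average gap and, up to logarithms, $N^{2/3}$ for a typical one.
In three dimensions, the first exponent is $2/5$ and the second lies between $4/7$ and $2/3$.
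\end{abstract}

\section{Introduction}
Many applications need a large number of eigenpairs of an elliptic operator, so it matters how many of
them a discretization with $N$ unknowns gets right. For eigenvalues, this question was studied by
Zhang \cite{Zhang}. Individual eigenfunctions are more delicate, because a small perturbation can mix
the eigenfunctions of neighboring eigenvalues. The classical estimates
\cite{BabuskaOsborn,DavisKahan,KnyazevOsborn,StrangFix} account for this through the reciprocal of a
gap. Sauter \cite{Sauter} made them explicit in the eigenvalue and the mesh size, and the resulting
mesh conditions were examined experimentally in \cite{BanjaiBormSauter}. The lower bounds of Lin, Xie
and Xu \cite{LinXieXu} concern piecewise polynomial approximation of a fixed function and do not
involve the gap.

The WG method was introduced by Wang and Ye \cite{WangYe} and applied to eigenvalue problems in
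\cite{ZhaiXieZhangZhang}. Feng, Guan, Xie and Zhou \cite{FGXZ} designed augmented subspace solvers for
it, including one that computes a single eigenpair at a time as in \cite{XuXieZhang}. Their second
contribution is a set of discretization error estimates that display the eigenvalue distribution.
For an eigenpair $(\lambda,u)$, Theorem 2.2 of \cite{FGXZ} gives
\begin{equation}\label{Source}
\|Q_hu-E_{i,h}Q_hu\|_{b,h}\le\Big(2+\frac{\bar\mu_{1,h}}{\delta_{\lambda,h}}\Big)\|Q_hu-\mathcal P_hu\|_{b,h}.
\end{equation}
Here $Q_h$ is the $L^2$ projection, $E_{i,h}$ projects onto one WG eigenfunction, $\mathcal P_hu$
solves the WG source problem, $1/\bar\mu_{1,h}$ is the first WG eigenvalue, and $\delta_{\lambda,h}$ is
a gap between reciprocal eigenvalues. Let $g$ be the distance from $\lambda$ to the other eigenvalues.
With $\delta_{\lambda,h}\approx g/\lambda^2$ and a relative source error of size $\lambda h^2$, the
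bound (\ref{Source}) has size $\lambda^3h^2/g$. A Davis--Kahan type argument lowers it to
$\lambda^2h^2/g$ (Theorem \ref{Theorem_Gap}).

This paper asks how much further one can go. We treat the Laplacian on boxes in $\mathbb R^d$, $d=2,3$,
and compare $Q_hu$ with the WG eigenfunction that matches it best. For the $k$-th eigenvalue, a gap of
average size means $\lambda/g\asymp k$. We prove three results.
\begin{enumerate}
\item For a prescribed eigenfunction, no further improvement is possible. For the lowest order
elements and small $\lambda h^2$, the order $\min\{1,\lambda^2h^2/g\}$ is attained at every simple
eigenvalue whose wave vector has comparable components (Theorem \ref{Theorem_Worst}).
\item For a typical eigenfunction, the factor $k$ can be replaced by its square root. Fix any
shape-regular mesh of the cube and stretch it to a box with random sides. Then, with probability close
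to one, most of the first $k$ eigenfunctions satisfy
\[
\text{relative error}\ \le\ C|\log h|^5\,\sqrt k\ \lambda_kh^2
\]
(Theorem \ref{Theorem_Typical}). This remains true when $\lambda_k^2h^2$ is much larger than the mean
gap, where the gap estimates give no information.
\item In the plane, the square root is optimal for the lowest order elements. On one explicit mesh,
and for all the rectangles considered, every eigenfunction with small $\lambda_kh^2$ has error at least
$c\min\{1,\sqrt k\,\lambda_kh^2\}$ (Theorem \ref{Theorem_Half}).
\end{enumerate}

The second result is the main one. It uses nothing about the mesh except an operator norm estimate.
Improvements of the Davis--Kahan bound are known for random perturbations \cite{ORourkeVuWang}. Here
the perturbation is deterministic and only $d$ side lengths are random. Our proof combines spectral
averaging \cite{KotaniSimon} with a count of resonances scale by scale, an idea due to Levitov
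\cite{Levitov}. The closest statements we know are that most high energy Bloch eigenpairs of a fixed
periodic Schr\"odinger operator are close to the free ones \cite{FKT,Karpeshina}. In our setting the
perturbation grows with the energy and has no prescribed Fourier structure. In the plane, the critical
quantity $\lambda^{3/2}h^2$ coincides with the pollution term for the Helmholtz equation
\cite{IhlenburgBabuska}.

Section \ref{Section_2} describes the discretization and reduces it to a perturbed diagonal matrix.
Section \ref{Section_3} proves the estimate for typical eigenfunctions. Section \ref{Section_4}
constructs the meshes that give the lower bounds, and the last section lists what remains open.

\section{Discretization by WG finite element method}\label{Section_2}
Let $\Omega=(0,\pi)^d$ with $d\in\{2,3\}$, and let $\mathcal T_h$ be a conforming shape-regular
simplicial mesh of $\Omega$ with mesh size $h\le1/2$. For $\alpha\in[1,2]^d$, the change of variables
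$x_i=\sqrt{\alpha_i}\,y_i$ carries $\mathcal T_h$ to a mesh of the box
$\Omega_\alpha=\prod_i(0,\pi/\sqrt{\alpha_i})$. We study the Dirichlet Laplacian on $\Omega_\alpha$.
In the variable $x$ it is $\mathcal Au=-\dv(A\nabla u)$ with $A={\rm diag}(\alpha_1,\dots,\alpha_d)$.
Its eigenpairs are
\[
\lambda_m=\sum_{i=1}^d\alpha_im_i^2,\qquad u_m=\Big(\frac2\pi\Big)^{d/2}\prod_{i=1}^d\sin(m_ix_i),
\qquad m\in\{1,2,\dots\}^d .
\]
The gap is $g_m=\min_{n\ne m}|\lambda_n-\lambda_m|$. Increasing $m_1$ by one shows that $g_m\le6|m|$.

We use the two families of WG elements in \cite{FGXZ}. A function $v=\{v_0,v_b\}\in V_h$ has
$v_0\in\mathcal P_r(K)$ in each cell, and $v_b$ vanishes on the boundary. For the pair $V_{r,r}$-RT,
$v_b$ has degree at most $r$ on each face and $G_r(K)$ is the Raviart--Thomas space of order $r$. For the
pair $V_{r,r+1}$-BDM, $v_b$ has degree at most $r+1$ and $G_r(K)=[\mathcal P_{r+1}(K)]^d$. The weak
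gradient $\nabla_wv|_K\in G_r(K)$ is given by
\[
(\nabla_wv,\mathbf q)_K=-(v_0,\dv\mathbf q)_K+(v_b,\mathbf q\cdot\mathbf n)_{\partial K},
\qquad\forall\mathbf q\in G_r(K).
\]
A WG eigenpair on $\Omega_\alpha$ solves
$(\nabla_w\bar u,\nabla_wv)=\bar\lambda(\bar u_0,v_0)$ for all $v\in V_h$. Unless stated otherwise,
the positive constants $C$ and $c$ depend only on $d$, $r$ and the shape regularity.

Testing with $\{0,v_b\}$ and $\{v_0,0\}$ shows that $\nabla_w\bar u\in H(\dv)$ and
$-\dv\nabla_w\bar u=\bar\lambda\bar u_0$. Thus the scheme is the hybridized form of the mixed method
\cite{ArnoldBrezzi,WangYe}, which we pull back to $\Omega$ by the Piola transform. Let $X_h$ be the
piecewise polynomials of degree at most $r$ on $\mathcal T_h$, with $L^2$ projection $Q_0$. Let
$\Sigma_h\subset H(\dv,\Omega)$ be the conforming RT or BDM space, and put
$\langle\sigma,\xi\rangle=(A^{-1}\sigma,\xi)$. The \emph{flux} $\sigma_h\in\Sigma_h$ of $v\in X_h$ and
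the operator $A_h:X_h\to X_h$ are defined by
\[
\langle\sigma_h,\xi\rangle+(v,\dv\xi)=0\quad\forall\xi\in\Sigma_h,\qquad A_hv=-\dv\sigma_h .
\]
The interior parts $\bar u_0$ of the WG eigenfunctions are exactly the eigenvectors of the symmetric
operator $A_h$. Our error measure is
\begin{equation}\label{Def_Theta}
\theta_m=\theta_m(\alpha,\mathcal T_h)=\min\big\{\sin\angle(Q_0u_m,v):\ v\text{ is an eigenvector of }A_h\big\},
\end{equation}
with $\theta_m=1$ if $Q_0u_m=0$. Angles are taken between lines, so they obey the triangle inequality.
The number $\theta_m$ is the left side of (\ref{Source}) divided by $\|Q_hu_m\|_{b,h}$, for the best
choice of WG eigenfunction. This eigenfunction need not have the same index as $u_m$, nor the nearest
eigenvalue. A lower bound for $\theta_m$ holds for every choice.

We write $\|\cdot\|$ for the $L^2$, Euclidean and operator norms. The canonical interpolation $\Pi_h$
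into $\Sigma_h$ and the projection $Q_0$ satisfy \cite{BoffiBrezziFortin}
\begin{equation}\label{Interpolation}
\dv\Pi_h\sigma=Q_0\dv\sigma,\qquad\|\sigma-\Pi_h\sigma\|\le Ch|\sigma|_1,\qquad\|v-Q_0v\|\le Ch|v|_1 .
\end{equation}
For the BDM pair we also have $\|\sigma-\Pi_h\sigma\|\le Ch^2|\sigma|_2$.

Section \ref{Section_3} needs complex parameters. Let $\mathbb D=\{z\in\mathbb C:|z-3/2|<5/4\}$, and
extend $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ bilinearly. For $\alpha\in\mathbb D^d$ we have
${\rm Re}\,\alpha_i>1/4$ and ${\rm Re}(1/\alpha_i)>4/11$. Hence $A_h$ is well defined and holomorphic in
$\alpha$, and ${\rm Re}(A_hv,\bar v)={\rm Re}\langle\sigma_h,\bar\sigma_h\rangle\ge0$. For an integer
$M\ge1$, put
\[
I_M=\{1,\dots,M\}^d,\qquad S=(A_h+M^2)^{-1},\qquad\mu_m=(\lambda_m+M^2)^{-1}.
\]
Then $\|S\|\le M^{-2}$ and $|\mu_m|\le M^{-2}$. For $u\in H^2(\Omega)\cap H_0^1(\Omega)$, let
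$u_h=SQ_0(\mathcal A+M^2)u$ have the flux $\sigma_h$, and define
\[
e_u=Q_0u-u_h,\qquad z_u=A\nabla u-\sigma_h .
\]
These errors satisfy
\begin{equation}\label{Error_Equations}
\langle z_u,\xi\rangle+(e_u,\dv\xi)=0\quad\forall\xi\in\Sigma_h,\qquad
\dv z_u=M^2e_u-(I-Q_0)\mathcal Au .
\end{equation}

\begin{lemma}\label{Lemma_Source}
For $\alpha\in\mathbb D^d$ and $u,w\in H^2(\Omega)\cap H_0^1(\Omega)$, we have
\begin{gather}
\|z_u\|+M\|e_u\|\le C\|(I-\Pi_h)A\nabla u\|\le Ch|u|_2,\label{Energy}\\
\big(e_u,(\mathcal A+M^2)w\big)=\big((I-Q_0)\mathcal Au,(I-Q_0)w\big)-\langle z_u,z_w\rangle-M^2(e_u,e_w).
\label{Identity}
\end{gather}
If $u\in{\rm span}\{u_m:m\in I_M\}$, then
\begin{equation}\label{Superclose}
\|e_u\|\le Ch^2M^2\|u\| .
\end{equation}
\end{lemma}
\begin{proof}
The field $\xi=\Pi_h(A\nabla u)-\sigma_h$ has $\dv\xi=M^2e_u$. Testing (\ref{Error_Equations}) with
$\bar\xi$ gives
$\langle\xi,\bar\xi\rangle+M^2\|e_u\|^2=-\langle(I-\Pi_h)A\nabla u,\bar\xi\rangle$.
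Taking real parts proves (\ref{Energy}).

The flux of $w_h=Q_0w-e_w$ is $A\nabla w-z_w$. By the definition of $w_h$ and (\ref{Error_Equations}),
\[
\big(e_u,(\mathcal A+M^2)w\big)=(e_u,A_hw_h+M^2w_h)=\langle z_u,A\nabla w-z_w\rangle+M^2(e_u,w-e_w).
\]
Moreover, $\langle z_u,A\nabla w\rangle=-(\dv z_u,w)=-M^2(e_u,w)+((I-Q_0)\mathcal Au,w)$.
This proves (\ref{Identity}).

Since $|\lambda_m+M^2|\ge|m|^2/4+M^2$, the sine series gives
\begin{equation}\label{Regularity}
|w|_2+M|w|_1\le C\|(\mathcal A+M^2)w\| .
\end{equation}
Choose $w$ with $(\mathcal A+M^2)w=\bar e_u$. Then (\ref{Interpolation}), (\ref{Energy}) and
(\ref{Identity}) yield
\[
\|e_u\|^2\le Ch^2\big(|\mathcal Au|_1|w|_1+|u|_2|w|_2\big)\le Ch^2M^2\|u\|\,\|e_u\|,
\]
because $|\mathcal Au|_1\le CM^3\|u\|$ and $|u|_2\le CM^2\|u\|$.
\end{proof}

We call an eigenvalue \emph{$\eta$-isolated} if it is simple and all other eigenvalues are at distance
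at least $\eta>0$. The next lemma is a relative perturbation bound of the kind introduced in
\cite{VeselicSlapnicar}.

\begin{lemma}\label{Lemma_Perturbation}
Let $\sH_0$ and $V$ be real symmetric matrices. Let $E$ be an $\eta$-isolated eigenvalue of $\sH_0$
with unit eigenvector $\psi$. Put $\omega(x)=\max\{|x|,\eta\}$ and $W=\omega(\sH_0-E)$, and assume
\[
\|W^{-1/2}VW^{-1/2}\|\le\beta\le1/8 .
\]
Then $\sH_0+V$ has a $\frac34\eta$-isolated eigenvalue whose eigenvector makes an angle at most
$2\beta$ with $\psi$.
\end{lemma}
\begin{proof}
We have $\sH_0-\beta W\le\sH_0+V\le\sH_0+\beta W$, and the functions $x\pm\beta\omega(x-E)$ are
increasing. By the min-max principle, the ordered eigenvalues $E_k$ of $\sH_0$ and $E_k'$ of
$\sH_0+V$ satisfy $|E_k'-E_k|\le\beta\omega(E_k-E)$. So one eigenvalue $E'$ lies within $\beta\eta$ of
$E$, and all others are at distance at least $(1-\beta)\eta$ from $E$. Hence $E'$ is
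$\frac34\eta$-isolated.

Write its eigenvector as $\psi'=a\psi+y$ with $y\perp\psi$. On $\psi^\perp$ we have
$|\sH_0-E'|\ge(1-\beta)W$, and these two matrices commute. Applying $W^{-1/2}$ to
$(\sH_0-E')\psi'=-V\psi'$ gives
\[
(1-\beta)\|W^{1/2}y\|\le\beta\|W^{1/2}\psi'\|\le\beta\big(\sqrt\eta\,|a|+\|W^{1/2}y\|\big).
\]
Therefore $\|y\|\le\eta^{-1/2}\|W^{1/2}y\|\le2\beta|a|$.
\end{proof}

We now replace $A_h$ by a matrix indexed by $I_M$. Let $D(\alpha)={\rm diag}(\lambda_m)_{m\in I_M}$,
and let $\mathbf 1_m$ be the coordinate vectors.

\begin{lemma}\label{Lemma_Reduction}
There are constants $c_0>0$ and $C_0\ge1$ with the following property. If $hM\le c_0$, there is a
holomorphic matrix function $\sH(\alpha)$ on $\mathbb D^d$, real symmetric for real $\alpha$, with
\begin{equation}\label{Def_Lambda}
\|\sH(\alpha)-D(\alpha)\|\le\Lambda:=C_0h^2M^4\le M^2/16 .
\end{equation}
Moreover, let $\alpha\in[1,2]^d$, $\max_im_i\le M/4$ and $0<\eta\le M^2$. If $\sH(\alpha)$ has an
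$\eta$-isolated eigenvalue whose eigenvector makes an angle $\vartheta\le1/4$ with $\mathbf 1_m$, then
\begin{equation}\label{Lifting}
\theta_m\le\vartheta+Ch^2M^3\eta^{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Define $\Phi:\mathbb C^{I_M}\to X_h$ by $\Phi\mathbf 1_m=Q_0u_m$. By (\ref{Interpolation}),
$\|\Phi^T\Phi-I\|\le Ch^2M^2$. So $J=\Phi(\Phi^T\Phi)^{-1/2}$ is a real isometry, independent of
$\alpha$, and $\|J-\Phi\|\le Ch^2M^2$. Put $T=(D+M^2)^{-1}$. For a coefficient vector $a$ and
$u=\sum\mu_ma_mu_m$, we have $(\Phi T-S\Phi)a=e_u$. Thus (\ref{Superclose}) gives
$\|S\Phi-\Phi T\|\le Ch^2$. Since $\|S\|,\|T\|\le M^{-2}$, it follows that
\begin{equation}\label{Intertwining}
\|SJ-JT\|\le Ch^2 .
\end{equation}
In particular $\|J^TSJ-T\|\le Ch^2$, while $\|T^{-1}\|\le CM^2$. For small $c_0$, the matrix
$\sH=(J^TSJ)^{-1}-M^2$ is therefore well defined and satisfies (\ref{Def_Lambda}).

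Now let $\alpha\in[1,2]^d$. Split $X_h$ into the range of $J$ and its orthogonal complement, and let
$S_1$ and $S_2$ be the diagonal blocks of $S$. The off-diagonal block has norm at most $Ch^2$ by
(\ref{Intertwining}). Let $f$ be a real function in the complement. It is orthogonal to $u_n$ for all
$n\in I_M$, so $u=(\mathcal A+M^2)^{-1}f$ satisfies $(u,f)\le\|f\|^2/(2M^2)$. Also
$(I-Q_0)\mathcal Au=-M^2(I-Q_0)u$. By (\ref{Identity}) with $w=u$, and then (\ref{Energy}) and
(\ref{Regularity}),
\[
(Sf,f)=(u,f)+M^2\|(I-Q_0)u\|^2+\langle z_u,z_u\rangle+M^2\|e_u\|^2\le\Big(\frac1{2M^2}+Ch^2\Big)\|f\|^2 .
\]

Let $(E,\psi)$ be the given eigenpair of $\sH$, with $\|\psi\|=1$. Row $m$ of the eigenvalue equation
gives $|E-\lambda_m|\cos\vartheta\le\Lambda$. As $\lambda_m\le3M^2/8$, we get $E\le M^2/2$. Hence the
eigenvalue $(E+M^2)^{-1}\ge2/(3M^2)$ of $S_1$ is at distance at least $1/(8M^2)$ from the spectrum of
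$S_2$, if $c_0$ is small. Since $0<\sH+M^2\le8M^2$, it is an $\eta/(64M^4)$-isolated eigenvalue of
$S_1\oplus S_2$. Apply Lemma \ref{Lemma_Perturbation} with $V$ equal to the off-diagonal part of $S$ and
\[
\beta=Ch^2\,(64M^4/\eta)^{1/2}(8M^2)^{1/2}\le Ch^2M^3\eta^{-1/2}.
\]
If $\beta>1/8$, then (\ref{Lifting}) is trivial. Otherwise $S$, and hence $A_h$, has an eigenvector
within the angle $2\beta$ of $J\psi$. Finally,
$\angle(J\mathbf 1_m,Q_0u_m)\le Ch^2M^2\le Ch^2M^3\eta^{-1/2}$.
\end{proof}

A first consequence is the gap estimate. It is of a known type \cite{KnyazevOsborn,Sauter}, and we
include it in order to match it from below later.

\begin{theorem}\label{Theorem_Gap}
For every $\alpha\in[1,2]^d$ and every $m$ with $g_m>0$, we have $\theta_m\le C\lambda_m^2h^2/g_m$.
\end{theorem}
\begin{proof}
Take $M=\lceil4|m|\rceil$, so that $g_m\le M^2\le C\lambda_m$. We may assume that
$h^2M^4/g_m$ is small. Then $hM\le c_0$ and $\Lambda\le g_m/8$. Apply Lemma \ref{Lemma_Perturbation}
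with $\sH_0=D$, $V=\sH-D$, $\eta=g_m$ and $\beta=\Lambda/g_m$. By (\ref{Lifting}),
$\theta_m\le2\Lambda/g_m+Ch^2M^3g_m^{-1/2}\le Ch^2M^4/g_m$.
\end{proof}

\section{Averaging method and its error estimates}\label{Section_3}
We shall assemble $\sH$ from its diagonal entries by repeatedly joining two adjacent blocks. If the
blocks are separated in the $i$-th coordinate of $m$, their eigenvalues move at different speeds when
$\alpha_i$ varies. The following lemma turns this into an estimate that needs no information on the
eigenvectors of the blocks. It is a variant of spectral averaging \cite{KotaniSimon} in which the
vector also depends on the parameter.

\begin{lemma}\label{Lemma_Averaging}
Let $\mathcal L(z)=\mathcal L_0+z\Gamma+\mathcal R(z)$, $z\in\mathbb D$, where $\mathcal L_0$ and
$\Gamma$ are Hermitian matrices, and $\mathcal R$ is holomorphic and Hermitian for real $z$. Let $B(z)$
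be a holomorphic vector. Assume that, on $\mathbb D$,
\[
\|\mathcal R(z)\|\le2\Lambda,\qquad\Gamma\ge16\Lambda>0,\qquad\|\Gamma^{-1/2}B(z)\|^2\le b .
\]
Then every Borel function $f\ge0$ satisfies
\begin{equation}\label{Averaging}
\int_1^2B(x)^*f(\mathcal L(x))B(x)\,dx\le6b\int_{\mathbb R}f,\qquad
\int_1^2\tr f(\mathcal L(x))\,dx\le6\tr(\Gamma^{-1})\int_{\mathbb R}f .
\end{equation}
\end{lemma}
\begin{proof}
Cauchy's estimate gives $\|\mathcal R'(z)\|\le8\Lambda$ for $|z-3/2|\le1$. For $z=x+iy$ in the upper
half of this disc, we obtain ${\rm Im}\,\mathcal L(z)\ge y(\Gamma-8\Lambda)\ge y\Gamma/2$. Let
$E\in\mathbb R$ and $\epsilon>0$. Then $\mathcal L(z)-E+i\epsilon$ is invertible on the closed half
disc, and
\[
\|\Gamma^{1/2}(\mathcal L(z)-E+i\epsilon)^{-1}\Gamma^{1/2}\|\le2/y .
\]
The function
\[
\chi(z)=\big(1-(z-3/2)^2\big)\,B(\bar z)^*(\mathcal L(z)-E+i\epsilon)^{-1}B(z)
\]
is holomorphic there. On the semicircle the first factor has modulus $2y$, so $|\chi|\le4b$. Cauchy's
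theorem gives $|\int_{1/2}^{5/2}\chi(x)\,dx|\le4\pi b$. The first factor is nonnegative on $[1/2,5/2]$
and at least $3/4$ on $[1,2]$. Taking imaginary parts, we find
\[
\frac1\pi\int_1^2B(x)^*\frac{\epsilon}{(\mathcal L(x)-E)^2+\epsilon^2}B(x)\,dx\le\frac{16}3b .
\]
The left side is the Poisson integral of the averaged spectral measure. Letting $\epsilon\to0$ shows
that this measure has density at most $6b$, which is the first inequality. For the second, apply the
first to each vector of an orthonormal eigenbasis of $\Gamma$ and sum.
\end{proof}

The next lemma is the core of the paper. The mean gap of $D$ is of order $M^{2-d}$, yet the lemma
tolerates perturbations almost as large as $M^{2-d/2}$.

\begin{lemma}\label{Lemma_Multiscale}
Let $M=2^L$ with $L\ge1$, and let $0<\Lambda\le M^2$ and $0<t\le1/4$. Let $\sH(\alpha)$ be any
holomorphic matrix function on $\mathbb D^d$, real symmetric for real $\alpha$, with
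$\|\sH-D\|\le\Lambda$. Call $m\in I_M$ stable if $\sH(\alpha)$ has a $\Lambda t^{-1}M^{-d/2}$-isolated
eigenvalue whose eigenvector is within the angle $t$ of $\mathbf 1_m$. Then
\begin{equation}\label{Unstable}
\int_{[1,2]^d}\#\{m\in I_M:\ m\text{ is not stable}\}\,d\alpha\le C\ell^5\,\frac{\Lambda M^{3d/2-2}}{t},
\end{equation}
where $\ell=1+\log M+\max\{0,\log(1/\Lambda)\}$ and $C$ depends only on $d$.
\end{lemma}
\begin{proof}
\emph{Step 1: the hierarchy.} The boxes of level $0$ are the points of $I_M$. We pass from level $j$
to level $j+1$ by joining adjacent boxes in pairs, using the coordinate directions cyclically. The only
box of level $dL$ is $I_M$. A join at level $j$ in direction $i$ unites two boxes $I^-$ and $I^+$ with
$2^j$ points each, where
\[
a-q<m_i\le a\ \text{ on }I^-,\qquad a<m_i\le a+q\ \text{ on }I^+ .
\]
Here $q=2^{\lfloor j/d\rfloor}$, and $a$ is an odd multiple of $q$. Set
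\[
\beta=\frac{t}{2dL},\qquad\eta_0=\frac{\Lambda\ell^3}{t},\qquad\eta_j=2^{-j/2}\eta_0 .
\]
Consider the principal submatrix of $\sH(\alpha)$ on the level $j$ box containing $m$. We say that $m$
is \emph{good at level $j$} if this submatrix has an $\eta_j$-isolated eigenvalue whose eigenvector is
within the angle $2j\beta$ of $\mathbf 1_m$. This is a closed condition on $\alpha$. Every point is good
at level $0$, and a point that is good at level $dL$ is stable. A point is \emph{lost} in a join at level
$j$ if it is good at level $j$ but not at level $j+1$. It suffices to count the lost points.

A join with $a<16\Lambda$ involves only points with $m_i\le2a<32\Lambda$. All such joins together
involve at most $32d\Lambda M^{d-1}$ points. Since $d\ge2$, this is within the bound (\ref{Unstable}).
From now on, let $a\ge16\Lambda$.

\emph{Step 2: one join, with $\alpha$ fixed.} Write the submatrix on $I^-\cup I^+$ as
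\[
\begin{pmatrix}\sH^-&B\\B^T&\sH^+\end{pmatrix}.
\]
Let $(E_k^\pm,\psi_k^\pm)$ be orthonormal eigenpairs of $\sH^\pm$. Put
$b_{kl}=(\psi_k^-)^TB\psi_l^+$ and $\omega(x)=\max\{|x|,\eta_j\}$. Since $2j\beta\le1/4$, different good
points of one box have different eigenvalues. So all good points, with at most
\[
Z_1=2\,\#\{(k,l):|E_l^+-E_k^-|<\eta_j\}
\]
exceptions, have an eigenvalue $E$ that is $\eta_j$-isolated for $\sH^-\oplus\sH^+$. These eigenvalues
form an $\eta_j$-separated set $\mathcal E$ with at most $M^d$ elements.

Apply Lemma \ref{Lemma_Perturbation} with $\sH_0=\sH^-\oplus\sH^+$, and bound the operator norm of the
weighted off-diagonal block by its Frobenius norm. Since $\frac34\eta_j\ge\eta_{j+1}$, the point
belonging to $E\in\mathcal E$ can be lost only if
\[
F(E):=\sum_{k,l}\frac{b_{kl}^2}{\omega(E_k^--E)\,\omega(E_l^+-E)}>\beta^2 .
\]
The inequality $\omega(x-y)\le\omega(x)+\omega(y)$ implies
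\[
\frac1{\omega(x)\omega(y)}\le\frac1{\omega(x-y)}\Big(\frac1{\omega(x)}+\frac1{\omega(y)}\Big).
\]
By separation, $\sum_{E\in\mathcal E}1/\omega(x-E)\le C\ell/\eta_j$ for every real $x$. Summing $F$ over
$\mathcal E$, we see that the join loses at most $Z_1+Z_2$ points, where
\[
Z_2=\frac{C\ell}{\beta^2\eta_j}\sum_{k,l}\frac{b_{kl}^2}{\omega(E_l^+-E_k^-)} .
\]

\emph{Step 3: averaging over $\alpha_i$.} Fix the other parameters in $[1,2]$ and put $z=\alpha_i$.
On the space $\mathbb C^{I^-\times I^+}$ with the Frobenius inner product, define
\[
\mathcal L(z)Y=Y\sH^+(z)-\sH^-(z)Y,\qquad(\Gamma Y)_{mn}=(n_i^2-m_i^2)Y_{mn}.
\]
For real $z$, the matrices $\psi_k^-(\psi_l^+)^T$ form an orthonormal eigenbasis of $\mathcal L(z)$.
The eigenvalues are $E_l^+-E_k^-$, and the coefficients of $B$ in this basis are $b_{kl}$. The matrix
$D$ contributes a term $\mathcal L_0+z\Gamma$ to $\mathcal L(z)$, and $\sH-D$ contributes a term of norm at
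most $2\Lambda$. Also $n_i^2-m_i^2\ge a(n_i-m_i)\ge16\Lambda$. Hence Lemma \ref{Lemma_Averaging} applies.

Each value of the $i$-th coordinate occurs $2^j/q$ times in a box. Each row of $B(z)$ has norm at most
$\Lambda$, because $B$ is a block of $\sH-D$. Thus
\[
\tr(\Gamma^{-1})\le\frac{4^j}{q^2a}\sum_{x,y=1}^q\frac1{x+y-1}\le\frac{2\cdot4^j}{qa},\qquad
\|\Gamma^{-1/2}B(z)\|_F^2\le\frac{2^j\Lambda^2}{qa}\sum_{x=1}^q\frac1x\le\frac{C\ell\,2^j\Lambda^2}{qa}.
\]
For $Z_1$, use the second inequality of (\ref{Averaging}) with the indicator of $(-\eta_j,\eta_j)$.
For $Z_2$, use the first with $f=1/\omega$ on $[-14M^2,14M^2]$ and $f=0$ elsewhere. This interval
contains the spectrum of $\mathcal L(x)$ for $x\in[1,2]$. Moreover $\int f\le C\ell$, since
$\eta_j\ge\Lambda M^{-d/2}$. As $\beta^{-1}\le C\ell/t$, we obtain
\[
\int_{[1,2]^d}(Z_1+Z_2)\,d\alpha\le\frac{C}{qa}\Big(4^j\eta_j+\frac{2^j\ell^5\Lambda^2}{t^2\eta_j}\Big)
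\le\frac{C\,2^{3j/2}\eta_0}{qa}.
\]

\emph{Step 4: summation.} At level $j$, there are $M^{d-1}q/2^j$ joins for each value of $a$, and
$\sum_a1/a\le C\ell/q$. Since $2^j\le4q^d$, the mean number of points lost at this level is at most
\[
C\ell\,\eta_0M^{d-1}2^{j/2}/q\le C\ell\,\eta_0M^{3d/2-2}.
\]
There are $dL\le C\ell$ levels, and (\ref{Unstable}) follows.
\end{proof}

\begin{theorem}\label{Theorem_Typical}
Let $\mathcal T_h$ be any shape-regular mesh of $\Omega$ with $h\le1/2$, independent of $\alpha$, and use
either WG pair with any $r\ge0$. For all $k\ge1$ and $0<t<1$, let $p(\alpha)$ be the proportion of the
first $k$ eigenfunctions $u_m$ of $\Omega_\alpha$ for which $\theta_m>t$. Then
\begin{equation}\label{Typical}
\int_{[1,2]^d}p(\alpha)\,d\alpha\le C|\log h|^5\,\frac{k^{1/2+2/d}\,h^2}{t}.
\end{equation}
\end{theorem}
\begin{proof}
We have $|m|^2\le\lambda_m$, and the $k$-th eigenvalue is at most $2d\lceil k^{1/d}\rceil^2$. So there is
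a power of two $M\le Ck^{1/d}$ such that $\max_im_i\le M/4$ for the first $k$ eigenfunctions and all
$\alpha\in[1,2]^d$. We may assume $h^2M^{2+d/2}\le c\,t$ with a small constant $c$, since otherwise
(\ref{Typical}) is trivial. Then $hM\le c_0$, and Lemma \ref{Lemma_Reduction} provides $\sH$ and
$\Lambda\ge h^2$. In particular $\ell\le C|\log h|$.

Apply Lemma \ref{Lemma_Multiscale} with $t/4$ in place of $t$. If one of the first $k$ indices $m$ is
stable, we can use (\ref{Lifting}) with $\eta=\Lambda t^{-1}M^{-d/2}\le M^2$. This gives
\[
\theta_m\le t/4+C\big(h^2M^{2+d/2}\,t\big)^{1/2}\le t .
\]
Hence $kp(\alpha)$ is at most the number of points that are not stable. By (\ref{Unstable}), the mean
of this number is at most $C|\log h|^5h^2M^{3d/2+2}/t$. Dividing by $k$ proves (\ref{Typical}).
\end{proof}

\begin{corollary}\label{Corollary_AE}
Fix a uniformly shape-regular sequence of meshes of $\Omega$ with sizes $h_\nu\le2^{-\nu}$, and let
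$0<\kappa<4/(d+4)$. Put $N_\nu=h_\nu^{-d}$. There is $\epsilon>0$ such that, for almost every
$\alpha\in[1,2]^d$, the proportion of the first $\lfloor N_\nu^\kappa\rfloor$ eigenfunctions with
$\theta_m>h_\nu^\epsilon$ tends to zero as $\nu\to\infty$.
\end{corollary}
\begin{proof}
Take $3\epsilon=2-\kappa(d+4)/2$. By (\ref{Typical}), the means of these proportions are at most
$C|\log h_\nu|^5h_\nu^{2\epsilon}$. They are summable, so the proportions are summable almost everywhere.
\end{proof}

\section{Lower bounds for Laplace eigenvalue problem}\label{Section_4}
In this section $r=0$, the pair is either $V_{0,0}$-RT or $V_{0,1}$-BDM, and $\alpha\in[1,2]^d$.
The first pair is the $P_0/P_0$ element tested in \cite{FGXZ}.

Divide $\Omega$ into cubes of side $s$, where $\pi/s$ is an even integer. Cut each cube into $2^dd!$
simplices by barycentric subdivision, and call this mesh $\mathcal T_h^\emptyset$. Let $G$ be a union of
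cubes. The mesh $\mathcal T_h^G$ is obtained by splitting every simplex in $G$ into $d+1$ simplices at
its centroid. No face of $\mathcal T_h^\emptyset$ is subdivided. All these meshes are conforming,
uniformly shape-regular and quasi-uniform, with the same size $h=s\sqrt d/2$. We abbreviate
$e_m=e_{u_m}$ and $z_m=z_{u_m}$.

The first lemma shows that the refinement couples two eigenfunctions by an explicit amount. The RT
case uses the fact that lowest order RT fields are piecewise gradients, which is familiar from
\cite{Marini}.

\begin{lemma}\label{Lemma_Coupling}
There is $\gamma_d>0$, depending only on $d$, such that the following holds on $\mathcal T_h^G$.
If $m\ne n$ belong to $I_M$ and $hM\le1$, then
\begin{equation}\label{Coupling}
\Big|\mu_n^{-1}(e_m,u_n)+\gamma_d\lambda_mh^2\int_G\nabla u_m\cdot\nabla u_n\Big|\le Ch^2M^4(hM)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
In this proof a tilde marks objects on $\mathcal T_h^G$, and unmarked objects belong to
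$\mathcal T_h^\emptyset$.

\emph{Step 1: the unrefined mesh gives $(e_m,u_n)=0$.} Extend scalar functions by odd reflection to the
torus $(\mathbb R/2\pi\mathbb Z)^d$. Extend vector fields with even normal and odd tangential
components, which preserves $H(\dv)$-conformity. The shifted mixed problem on the torus is uniquely
solvable. For odd data its solution has these symmetries, and so it restricts to the solution on
$\Omega$. The extended mesh is invariant under translation by $s$ in each direction $i$. Hence $Q_0$ and
$SQ_0$ commute with the sum of the translations by $s$ and $-s$ in that direction. This sum is a
symmetric operator, and $u_m$ is an eigenfunction of it with eigenvalue $2\cos(m_is)$. Since $Ms<\pi$,
the eigenvalues for $u_m$ and $u_n$ differ for some $i$. Thus $(Q_0u_m,u_n)=(SQ_0u_m,u_n)=0$.

It remains to find how the three terms on the right of (\ref{Identity}), with $u=u_m$ and $w=u_n$,
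change under the refinement. By (\ref{Superclose}), the third term is $O(h^4M^6)$ on both meshes.

\emph{Step 2: the first term.} The operator $P=\widetilde Q_0-Q_0$ is an orthogonal projection. So the
first term changes by $-\lambda_m(Pu_m,Pu_n)$. On a cube of $G$, consider the bilinear form
$(\mathbf p,\mathbf q)\mapsto\int P(\mathbf p\cdot x)P(\mathbf q\cdot x)$. It is positive semidefinite,
and it is nonzero because the subsimplices of a simplex have different centroids. It is invariant
under the symmetries of the cube. By scaling, it therefore equals
$\gamma_dh^2s^d\,\mathbf p\cdot\mathbf q$ with $\gamma_d>0$. The projection $P$ annihilates constants and
vanishes outside $G$. Taylor expansion on each cube, with $|\nabla^ju_m|+|\nabla^ju_n|\le CM^j$ for
$j=1,2$, gives
\[
(Pu_m,Pu_n)=\gamma_dh^2\int_G\nabla u_m\cdot\nabla u_n+O(h^3M^3).
\]

\emph{Step 3: the second term.} By (\ref{Energy}), the four fields $z_m,z_n,\tilde z_m,\tilde z_n$ have
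norm $O(hM^2)$. It suffices to prove, for $m$ and likewise for $n$, that $\xi=z_m-\tilde z_m$ satisfies
\begin{equation}\label{Flux_Change}
\|\xi\|^2\le Ch^3M^5 .
\end{equation}
For the BDM pair this is immediate, since (\ref{Energy}) gives $\|z_m\|+\|\tilde z_m\|\le Ch^2M^3$.

For the RT pair, note that $\xi\in\widetilde\Sigma_h$. By (\ref{Error_Equations}) and
(\ref{Superclose}), $\|\dv\xi\|\le ChM^3$. The faces of $K\in\mathcal T_h^\emptyset$ are not
subdivided, so $\xi-\Pi_h\xi$ has zero normal trace on $\partial K$. Its divergence is
$(I-Q_0)\dv\xi$. On each $K$, project it orthogonally onto the divergence free fields of
$\widetilde\Sigma_h|_K$ with zero normal trace. This gives
\[
\xi-\Pi_h\xi=\zeta_0+\zeta,\qquad\dv\zeta_0=0,\qquad\zeta_0\cdot\mathbf n|_{\partial K}=0,\qquad
\|\zeta\|\le Ch\|\dv\xi\|,
\]
where the last bound follows from finite dimensionality and scaling. On $K$ we have
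$A^{-1}z_m=\nabla u_m-A^{-1}(\mathbf a+bx)$ with $\mathbf a\in\mathbb R^d$ and $b\in\mathbb R$. This is a
gradient, so $\langle z_m,\zeta_0\rangle=0$. Using (\ref{Error_Equations}) on both meshes, we get
\[
\langle\xi,\xi\rangle=\langle z_m,\Pi_h\xi\rangle+\langle z_m,\zeta\rangle-\langle\tilde z_m,\xi\rangle
=(\tilde e_m-e_m,\dv\xi)+\langle z_m,\zeta\rangle\le Ch^3M^5 .
\]
This proves (\ref{Flux_Change}), and hence (\ref{Coupling}).
\end{proof}

\begin{lemma}\label{Lemma_Lower}
For every $\gamma>0$ there is $c_\gamma>0$ with the following property. Suppose that $n\ne m$,
$|n|\le4|m|$, $h|m|\le c_\gamma$ and $|\int_G\nabla u_m\cdot\nabla u_n|\ge\gamma|m|^2$. Then
\[
\theta_m(\alpha,\mathcal T_h^G)\ge c_\gamma\,\frac{\lambda_m^2h^2}{\lambda_m^2h^2+|\lambda_n-\lambda_m|}.
\]
\end{lemma}
\begin{proof}
Take $M=\lceil4|m|\rceil$, and put $\varphi_m=Q_0u_m$ and $\varphi_n=Q_0u_n$. For small $c_\gamma$ we have
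$3/4\le\|\varphi_m\|\le1$ and $|(\varphi_m,\varphi_n)|\le Ch^2M^2$. By definition and (\ref{Superclose}),
\begin{equation}\label{Residual}
S\varphi_m=\mu_m\varphi_m-\mu_me_m,\qquad\|\mu_me_m\|\le Ch^2,
\end{equation}
and the same holds for $n$. We may assume $\theta_m\le1/2$. Write $\varphi_m=v+y$, where $Sv=\nu v$,
$y\perp v$ and $\|y\|=\theta_m\|\varphi_m\|$. Then $\|v\|\ge1/2$, and pairing (\ref{Residual}) with $v$
gives $|\nu-\mu_m|\le Ch^2$. Now pair $(S-\nu)\varphi_m=(S-\nu)y$ with $\varphi_n$:
\[
(\mu_m-\nu)(\varphi_m,\varphi_n)-\mu_m(e_m,u_n)=\big(y,(S-\nu)\varphi_n\big).
\]
Since $\|(S-\nu)\varphi_n\|\le|\mu_n-\mu_m|+Ch^2$, this implies
\[
\mu_m|(e_m,u_n)|\le\theta_m\big(M^{-4}|\lambda_n-\lambda_m|+Ch^2\big)+Ch^4M^2 .
\]
On the other hand, $\mu_m\mu_n\ge cM^{-4}$. So Lemma \ref{Lemma_Coupling} bounds the left side from below
by $(c\gamma-C(hM)^{1/2})h^2$. The claim follows when $c_\gamma$ is small.
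\end{proof}

\subsection{A mesh for one prescribed eigenfunction}
\begin{theorem}\label{Theorem_Worst}
Let $r=0$. For every $\gamma>0$ there is $c_\gamma>0$ with the following property. Let
$\alpha\in[1,2]^d$, and let $m$ satisfy $g_m>0$, $\min_im_i\ge\gamma|m|$ and $h|m|\le c_\gamma$. Then
\[
c_\gamma\min\Big\{1,\frac{\lambda_m^2h^2}{g_m}\Big\}\le\max_G\theta_m(\alpha,\mathcal T_h^G)
\le C\min\Big\{1,\frac{\lambda_m^2h^2}{g_m}\Big\}.
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{Theorem_Gap}. For the lower bound, choose $n\ne m$ with
$|\lambda_n-\lambda_m|=g_m\le6|m|$. Then $|m|/12\le|n|\le3|m|$, and so $m\cdot n\ge\gamma|m|^2/12$.
The function $f=\nabla u_m\cdot\nabla u_n$ has mean zero, and $|\nabla f|\le C|m|^3$. For positive
integers $a$ and $b$,
\[
\frac2\pi\int_0^\pi\cos ax\,\cos bx\,\cos(a-b)x\,dx=\frac2\pi\int_0^\pi\sin ax\,\sin bx\,\cos(a-b)x\,dx\ge\frac12 .
\]
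It follows that $\|f\|_{L^1}\ge\int_\Omega f\prod_i\cos((m_i-n_i)x_i)\ge2^{-d}\,m\cdot n$.
Let $G$ be the union of the cubes on which $f$ has positive mean. Then
\[
\int_Gf\ge\tfrac12\|f\|_{L^1}-Ch|m|^3\ge c\gamma|m|^2
\]
if $c_\gamma$ is small. Lemma \ref{Lemma_Lower} finishes the proof.
\end{proof}

\begin{remark}
At most $1+2dM^2/g$ points of $I_M$ have $g_m>g$. Suppose that the spectrum is simple, as it is for
almost every $\alpha$. Then most $m\in I_M$ have components comparable to $M$ and
$0<g_m\le CM^{2-d}$. If $M^{d+2}h^2\ge1$ and $hM$ is small, each of them has an error of order one on a
suitable mesh. With $N=h^{-d}$, this happens from indices of order $N^{2/(d+2)}$ on.
\end{remark}

\subsection{One mesh for all eigenfunctions}
\begin{theorem}\label{Theorem_Half}
Let $r=0$ and $G=\{x\in\Omega:x_1<\pi/2\}$. There is $c>0$ such that, for every $\alpha\in[1,2]^d$ and
every $m$ with $h|m|\le c$,
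\begin{equation}\label{Half}
\theta_m(\alpha,\mathcal T_h^G)\ge c\min\Big\{1,\frac{|m|^4h^2}{m_1}\Big\}\ge c\min\{1,|m|^3h^2\}.
\end{equation}
\end{theorem}
\begin{proof}
Take $n=(m_1+1,m_2,\dots,m_d)$. Then $|n|\le2|m|$ and $0<\lambda_n-\lambda_m\le6m_1$. Integrating out
the other variables gives
\[
\int_G\nabla u_m\cdot\nabla u_n=\frac2\pi\int_0^{\pi/2}\Big(m_1n_1\cos m_1x\,\cos n_1x
+(|m|^2-m_1^2)\sin m_1x\,\sin n_1x\Big)dx .
\]
The integrals of the two trigonometric products equal
$\frac12\big(1\pm\frac{(-1)^{m_1}}{2m_1+1}\big)\ge\frac13$. Hence the right side is at least
$2|m|^2/(3\pi)$, and Lemma \ref{Lemma_Lower} applies.
\end{proof}

\begin{corollary}\label{Corollary_Sharp}
Let $d=2$, $r=0$ and $N=h^{-2}$, and use the mesh of Theorem \ref{Theorem_Half}. For every
$\alpha\in[1,2]^2$ and $k\le cN$, the $k$-th eigenfunction $u_m$ satisfies
\[
\theta_m\ge c\min\{1,k^{3/2}h^2\}.
\]
In particular, the exponent $3/2$ of $k$ in (\ref{Typical}) cannot be lowered, and Corollary
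\ref{Corollary_AE} fails for every $\kappa\in(2/3,1)$.
\end{corollary}
\begin{proof}
The $k$-th eigenfunction has $|m|^2\asymp k$, uniformly in $\alpha$, so (\ref{Half}) gives the bound.
Thus all eigenfunctions with indices between $N^{2/3}$ and $cN$ have error at least $c$. For
$2/3<\kappa<1$, their proportion among the first $\lfloor N^\kappa\rfloor$ tends to one. A smaller
exponent in (\ref{Typical}) would make its mean tend to zero for $\kappa$ close to $2/3$.
\end{proof}

\section{Concluding remarks}
For the lowest order WG elements on rectangles, the dependence of the eigenfunction error on the
eigenvalue distribution has two different forms. A prescribed eigenfunction can suffer the full inverse
relative gap. On any fixed mesh, a typical eigenfunction of a typical rectangle suffers at most its square
root, up to logarithms, and a simple mesh attains the square root. The lower bounds concern the exact WG
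eigenfunctions, so they apply to the output of any convergent eigensolver, including those of \cite{FGXZ}.

Some questions remain open. In three dimensions, Corollary \ref{Corollary_AE} and Theorem
\ref{Theorem_Half} only place the typical threshold between $N^{4/7}$ and $N^{2/3}$. For $r\ge1$, our
upper bounds hold but we do not expect them to be sharp. The exceptional side lengths in Theorem
\ref{Theorem_Typical} depend on the mesh, so that theorem does not cover meshes chosen after the side
lengths. Finally, its proof uses separation of variables and does not apply to general polygons.

\end{document}
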